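# The Factor Six for $k$-Center with Weak and Strong Distance Oracles Is a Computational Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

In the weak–strong distance oracle model, every distance of an $n$-point metric can be read for free but is corrupted with probability $\delta<1/2$. Exact distances are known only among points on which an expensive strong query has been spent. The best known factor for $k$-center in this model is $6+\varepsilon$, which Friggstad, Jamshidian and Vakilian reach with $O(k\log n\log\log n)$ strong queries. We ask what it costs to go below $6$.

Under the planted clique conjecture, the cost jumps by a power of $k$. No polynomial-time algorithm clusters the points within a factor below $6$ using $k^{8/7-\varepsilon}n^{o(1)}$ strong queries, and none gets below $5$ using $k^{2-\varepsilon}n^{o(1)}$. Conversely, we give a polynomial-time $(4+\varepsilon)$-approximation with $O(k^2\log n)$ strong queries, against an adversary who fixes the false values before the corrupted pairs are drawn. For factors between $4$ and $5$, the exponent of $k$ is therefore exactly $2$.

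The obstacle is running time. Our lower bounds apply to any sketch that assigns each point to a queried representative, whereas in quasi-polynomial time a sketch with factor $4+\varepsilon$ needs only $O(k\log^2 n)$ strong queries.

## 1 Introduction

When distances come from a learned model, one often has a cheap model that makes mistakes and an accurate one that can be run on only a few points. Bateni, Dharangutte, Jayaram and Wang [1] captured this with two oracles. The weak oracle answers for every pair, but a random $\delta$ fraction of its answers are arbitrary. The strong oracle is applied to points, and reveals the exact distances among them.

For $k$-center, the task is to choose $k$ centers and assign every point to one of them, minimizing the largest distance from a point to its center. Bateni et al. obtained the factor $14+\varepsilon$, and Pradhan, Bhattacharya and Jaiswal [2] improved it to $6+\varepsilon$. Friggstad, Jamshidian and Vakilian [3] reached $6+\varepsilon$ with one greedy pass per radius guess and $O(k\log n\log\log n)$ strong queries. They view the output as a *sketch* of the metric: exactly known representatives, with every point close to its own.

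Two different algorithms thus stop at $6$. The known lower bounds do not explain this, since they apply equally to every constant factor. We show that $6$ is where near-linear query complexity ends for efficient algorithms, and we show how to pass it with more queries.

### 1.1 Our results

Write $\mathrm{OPT}$ for the optimal $k$-center radius. A *sketch* maps each point $x$ to a strong-queried point $\sigma(x)$, and its *error* is $\max_x d(x,\sigma(x))$. The number of representatives is unrestricted. A $k$-center solution with assignment becomes a sketch after $k$ more queries.

**Theorem 1.** *Assume the planted clique conjecture, and fix $\delta\in(0,1/2)$ and $\varepsilon>0$. No randomized polynomial-time algorithm does either of the following on all instances with success probability bounded away from $0$:*

*(a) output a sketch of error less than $6\,\mathrm{OPT}$ using $k^{8/7-\varepsilon}n^{o(1)}$ strong queries;*

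*(b) output a sketch of error less than $5\,\mathrm{OPT}$ using $k^{2-\varepsilon}n^{o(1)}$ strong queries.*

*The same holds for $k$-center with assignment, even when all distances lie in $\{1,\dots,6\}$.*

So the constant in [3] cannot be improved by any efficient algorithm with $k\cdot\mathrm{polylog}\,n$ queries. Theorem 1 needs only an *oblivious* adversary (Section 2), and hence holds for stronger ones too. Our two algorithms are analysed for the oblivious adversary.

**Theorem 2.** *For fixed $\delta<1/2$ and $\varepsilon>0$, a polynomial-time algorithm makes $O(k^2\log n)$ strong queries and, w.h.p., outputs at most $k$ centers and an assignment of radius at most $(4+\varepsilon)\mathrm{OPT}$.*

The picture for polynomial time is now as follows.

| Factor | Sufficient | Necessary |
|---|---|---|
| above $6$ | $O(k\log n\log\log n)$ [3] | $\Omega(k\log n)$ [4] |
| in $[5,6)$ | $O(k^2\log n)$ | $k^{8/7-o(1)}$, under planted clique |
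| in $(4,5)$ | $O(k^2\log n)$ | $k^{2-o(1)}$, under planted clique |

We do not determine the exponent in the middle row. If the optimal centers may lie in an ambient space, it is $2$ there as well (Remark 14).

Finally, the bound on running time in Theorem 1 cannot be dropped.

**Theorem 3.** *For fixed $\delta<1/2$ and $\varepsilon>0$, an algorithm running in time $n^{O(\log n)}$ makes $O(k\log^2 n)$ strong queries and, w.h.p., outputs a sketch of error at most $(4+\varepsilon)\mathrm{OPT}$.*

### 1.2 Technical overview

Scale so that $\mathrm{OPT}=1$, and call two points neighbors if they are within distance $2$. Each optimal cluster is a clique of neighbors.

**From six to four.** The algorithm of [3] tests a point $x$ against queried neighbors of a center $c$. The weak answers certify that $x$ is within $4$ of one of these witnesses, and so within $6$ of $c$. To get $4$, we must name witnesses that are mostly neighbors of $x$ as well. The points of its own cluster would do, but finding them is a clique problem.

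We keep an ellipsoid of weight vectors on the queried points. It is small enough that optimizing over it cannot fit the noise. If it contains no good weights for $x$, we query $x$ and enlarge it using a separating hyperplane. A cluster that causes $b$ such updates creates an eigenvalue proportional to $b^2$. A barrier argument then limits $b$ to $O(\sqrt{s\log n})$ in a run of $s$ queries, and summing over the $k$ clusters gives $s=O(k^2\log n)$.

**The lower bounds.** Cover a random graph on $m$ vertices by slightly more than $\sqrt m$ planted cliques. An efficient algorithm cannot single out a vertex that lies in none of them. We make such a vertex a *trap*: it has no true neighbors, and is secretly far from many potential representatives.

The difficulty is that the clusters need centers inside the point set, and finding one of them gives the algorithm a better witness set. For factor $5$, we hide the centers in a large crowd of mutual neighbors. That crowd itself certifies distance $5$. To reach $6$, we hide the centers in a second layer of random graphs, where they too lie in no clique.

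### 1.3 Related work

**The weak–strong oracle model.** Bateni et al. [1] proved an $\Omega(k)$ lower bound. This was raised to $\Omega(k\log(n/k))$ for row-local algorithms in [3], and to $\Omega(k\log n)$ for all algorithms that succeed w.h.p. in [4]. These bounds are information-theoretic. We know of no earlier result in which running time changes the number of strong queries.

**Planted clique.** A gap between $k$ and $k^2$ under this conjecture is familiar from sparse PCA [5]; see [6] for many further reductions. Dughmi [7] introduced planted clique covers and showed that they are hard to recover; see also [8, 9]. We need a different consequence, that an uncovered vertex is hard to notice. Lemma 8 is a simple case of the amplification phenomena studied in [10], and its subsampling step is standard [11].

**Algorithmic tools.** Our potential function is the upper barrier of Batson, Spielman and Srivastava [12]. Using it for a mistake bound is in the spirit of matrix Winnow [13]. Theorem 3 uses the fingerprint idea of Kleitman and Winston [14].

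**Organization.** Section 2 fixes the model, Section 3 proves Theorem 2, and Section 4 proves Theorem 1. Section 5 proves Theorem 3.

## 2 Preliminaries

**The model.** The input is a metric $(X,d)$ on $n>k$ points. An *oblivious* adversary, who knows $d$, first writes down a substitute value for every pair. Each pair is then corrupted independently with probability $\delta$. The weak answer $\tilde d(x,y)$ is the substitute if the pair is corrupted, and $d(x,y)$ otherwise. Strong queries on a set $S$ reveal the distances inside $S$ and nothing else. Put $\gamma=1/2-\delta$.

The adversary of [1, 3] chooses substitutes after seeing the corrupted pairs, so our lower bounds hold in their model. Our algorithms use obliviousness to ensure that the witnesses for a point are independent of that point's corrupted pairs. The median lemma of [3] needs the same independence when applied to witnesses chosen during a run, and we quote the $(6+\varepsilon)$ guarantee for this adversary only.

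As in [3], we know bounds $d_-$ and $d_+$ on the smallest and largest distances, with $d_+/d_-\le\mathrm{poly}(n)$. "W.h.p." means with probability $1-n^{-\Omega(1)}$.

**The planted clique conjecture.** Fix $p\in(0,1/2]$ and $\zeta\in(0,1/2)$. The conjecture says that no randomized polynomial-time test distinguishes $G(N,p)$ from $G(N,p)$ with a clique planted on $\lceil N^\zeta\rceil$ random vertices, with error tending to $0$ along an infinite sequence of $N$ (see [6, 15]). We use it at the constant density $p=\delta/12$. The *advantage* of a test is the absolute difference of its acceptance probabilities on two distributions.

## 3 Factor $4+\varepsilon$ in polynomial time

Set
$$L=\lceil 40\gamma^{-2}k\ln n\rceil,\qquad s=\lceil 10^5\gamma^{-2}k^2\ln n\rceil,\qquad \beta=\gamma/\sqrt{1000\,s\ln n}.$$
If $s\ge n$, query every point and run the $2$-approximation of Gonzalez [16]. Assume $s<n$.

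### 3.1 The procedure

We keep the list $S=(y_1,\dots,y_t)$ of queried points, with $t\le s$, and an $s\times s$ matrix $M\succeq0$, initially zero. Coordinate $i$ belongs to $y_i$. Let $u=1+t/s$ and $u'=u+1/s$, and define
$$\Phi_u(M)=\operatorname{tr}(uI-M)^{-1},\qquad \Sigma=\frac{(u'I-M)^{-2}}{\Phi_u(M)-\Phi_{u'}(M)}+(u'I-M)^{-1}.$$
A *weighting* is a probability vector $\mu\in\mathbb R^s$ supported on $\{1,\dots,t\}$, with all entries at most $1/L$. It is *admissible* if $\mu^\top\Sigma^{-1}\mu\le\beta^2$.

Given a threshold $D$, we divide $S$ into *cells*. Scan $S$ in order. Each point joins the cell of the first center within distance $D$, or becomes a new center if there is none. The centers are pairwise more than $D$ apart.

**Test$(x,D)$.**

1. For $i\le t$, let $\omega_i=1/2$ if $\tilde d(x,y_i)\le D$, and $\omega_i=-1/2$ otherwise.
2. Split $\{1,\dots,t\}$ into $J_1$ and $J_2$ by fresh fair coins. Write $\mathrm{sc}_j(\mu)=\sum_{i\in J_j}\mu_i\omega_i$.
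3. If no weighting is admissible, reject. Otherwise compute an admissible $\hat\mu$ maximizing $\mathrm{sc}_1$.
4. If some cell $V$ has $\sum_{i\in J_2\cap V}\hat\mu_i\omega_i\ge\gamma/(8k)$, accept and assign $x$ to its center. Otherwise reject.

**Update$(x,D)$.**

1. Strong-query $x$. Let $P$ be the set of weightings supported on points within distance $D$ of $x$.
2. If $P=\emptyset$, put $v=0$. Otherwise let $\mu^*$ minimize $\mu^\top\Sigma^{-1}\mu$ over $P$, let $\rho^2$ be the minimum, and put $v=\Sigma^{-1}\mu^*/\rho$.
3. Replace $M$ by $M+vv^\top$, and append $x$ to $S$.

By the definition of $v$ and first-order optimality,
$$v^\top\Sigma v\le1,\qquad \langle v,\mu\rangle\ge\rho\quad\text{for all }\mu\in P.\tag{1}$$

The algorithm makes one *pass* for each threshold in a decreasing geometric sequence of ratio $1+\varepsilon/4$, running from $2d_+$ to below $d_-$. There are $O(\log n)$ passes, and $S$ and $M$ carry over between them. A pass tests each $x\notin S$ in a fixed order, and calls Update if $x$ is rejected.

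The algorithm stops as soon as there are more than $k$ cells, or a point is rejected when $t=s$. It returns the centers and assignment of the last completed pass, with queried points assigned to the centers of their cells.

**Lemma 4.** *At all times $M\prec uI\preceq 2I$ and $\operatorname{tr}\Sigma\le2s$.*

*Proof.* We maintain $M\prec uI$ and $\Phi_u(M)\le s$, which hold initially. Put $R=(u'I-M)^{-1}$. By (1), $v^\top Rv<1$, so $M+vv^\top\prec u'I$. The Sherman–Morrison formula and (1) give
$$\Phi_{u'}(M+vv^\top)=\Phi_{u'}(M)+\frac{v^\top R^2v}{1-v^\top Rv}\le\Phi_u(M).$$
For the trace, sum over the eigenvalues $a$ of $M$:
$$\Phi_u(M)-\Phi_{u'}(M)=\frac1s\sum_a\frac1{(u-a)(u'-a)}\ge\frac{\operatorname{tr}R^2}{s}.$$
Hence $\operatorname{tr}\Sigma\le s+\Phi_{u'}(M)\le2s$. ∎

### 3.2 The weighted test

**Lemma 5.** *Fix $S$, $M$ and $D$ with at most $k$ cells, and a point $x\notin S$. With probability $1-O(n^{-5})$ over the split and the corruption of the pairs containing $x$:*

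*(a) if $x$ is assigned to $c$, then $d(x,c)\le2D$;*

*(b) if some admissible weighting is supported on points within distance $D$ of $x$, then $x$ is accepted.*

*Proof.* The $\omega_i$ are independent. The mean of $\omega_i$ is at least $\gamma$ if $d(x,y_i)\le D$, and at most $-\gamma$ otherwise.

(a) Suppose $d(x,c)>2D$. Then no point of the cell $V$ of $c$ is within $D$ of $x$. Condition on the split and on the $\omega_i$ with $i\in J_1$, which fixes $\hat\mu$. Put $a=8\gamma L$. For $i\in J_2\cap V$, Hoeffding's lemma and $a\hat\mu_i\le8\gamma$ give
$$\mathbb E\,e^{a\hat\mu_i\omega_i}\le\exp\bigl(-\gamma a\hat\mu_i+a^2\hat\mu_i^2/8\bigr)\le1.$$
By Markov's inequality, $V$ passes step 4 with probability at most $e^{-\gamma^2L/k}\le n^{-40}$. Take a union bound over the cells.

(b) Fix such a weighting $\mu^0$. Since $\|\mu^0\|_2^2\le1/L$, Hoeffding's inequality gives
$$\mathrm{sc}_1(\mu^0)+\mathrm{sc}_2(\mu^0)\ge3\gamma/4,$$
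except with probability $e^{-\gamma^2L/8}\le n^{-5}$.

Let $\xi$ equal $\omega$ on $J_1$, $-\omega$ on $J_2$, and $0$ elsewhere. Its first $t$ entries are independent and uniform in $\{\pm1/2\}$. Fix an orthonormal eigenbasis of $\Sigma$. Except with probability $2sn^{-6}$, every basis vector $e$ has $\langle e,\xi\rangle^2\le3\ln n$. Then $\xi^\top\Sigma\xi\le6s\ln n$ by Lemma 4. By Cauchy–Schwarz, every admissible $\mu$ satisfies
$$|\mathrm{sc}_1(\mu)-\mathrm{sc}_2(\mu)|=|\langle\mu,\xi\rangle|\le\beta\sqrt{6s\ln n}\le\gamma/12.$$
So $\mathrm{sc}_1(\hat\mu)\ge\mathrm{sc}_1(\mu^0)\ge\gamma/3$, and $\mathrm{sc}_2(\hat\mu)\ge\gamma/4$. One of the at most $k$ cells contributes at least $\gamma/(4k)$. ∎

**Lemma 6.** *W.h.p., conclusions (a) and (b) hold in every test that the algorithm performs.*

*Proof.* Fix $x$, and consider a second run that skips $x$ in every pass, using the same coins for all other tests. This run never reads a pair containing $x$. As the adversary is oblivious, its states are independent of the corruption of those pairs. Apply Lemma 5 to its state at the turn of $x$ in each pass.

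Accepting $x$ does not change $S$ or $M$. So the two runs have the same state until $x$ is queried, and after that $x$ is never tested. A union bound over points and passes finishes the proof. ∎

### 3.3 Counting the queries

Call a threshold $D$ *large* if $D\ge2\,\mathrm{OPT}$.

**Lemma 7.** *On the event of Lemma 6, every pass with a large threshold is completed.*

*Proof.* At a large threshold, any two points of an optimal cluster are within distance $D$. So there are at most $k$ cells, and it remains to show that $t<s$ throughout these passes.

Suppose $b$ points of one optimal cluster have been queried. Put $j=\lfloor b/2\rfloor$, and suppose $j\ge L$. Let $\mu$ be uniform on the first $j$ of these points. For each of the at least $j$ later ones, $\mu$ belongs to the set $P$ of its update. That point was rejected, so by Lemma 5(b) no member of $P$ was admissible. Thus $\rho>\beta$, and (1) gives $\langle v,\mu\rangle\ge\beta/2$ with room to spare. By Lemma 4,
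$$j\beta^2/4\le\mu^\top M\mu\le2\|\mu\|_2^2=2/j.$$
Hence $j\le3/\beta$. In either case $b\le2L+6/\beta+1$. Our parameters satisfy $k/\beta\le s/10$ and $k(2L+1)\le s/100$, so $t<s$. ∎

*Proof of Theorem 2.* The algorithm makes at most $s=O(k^2\log n)$ strong queries. By Lemma 7, the last completed pass has $D\le2(1+\varepsilon/4)\mathrm{OPT}$. It has at most $k$ centers, and by Lemma 5(a) its radius is at most $2D\le(4+\varepsilon)\mathrm{OPT}$.

The eigenvalues of $\Sigma$ lie in $[1/3,2s]$, so both convex programs can be solved to inverse-polynomial accuracy in polynomial time. This accuracy suffices. Lemma 5 still holds if $\hat\mu$ loses $\gamma/8$ in the objective and has $\hat\mu^\top\Sigma^{-1}\hat\mu\le1.1\beta^2$. Lemmas 4 and 7 use only $v^\top\Sigma v\le1$ and $\langle v,\mu\rangle\ge\beta/2$. We may therefore shrink $v$ slightly and round it to $O(\log n)$ bits per entry, which keeps the entries of $M$ short. ∎

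## 4 Lower bounds for polynomial-time algorithms

Throughout this section we assume the planted clique conjecture. Put $p=\theta=\delta/12$. All sizes are powers of a parameter $m\to\infty$, rounded to integers, and $\lambda=\lceil\ln^2m\rceil$.

### 4.1 A vertex in no clique is hard to notice

Let $G(b,p,w)$ be $G(b,p)$ with a clique planted on a set that contains each vertex independently with probability $w$.

**Lemma 8.** *Fix $0<\eta'<\eta$, and let $w\le b^{-1/2-\eta+o(1)}$ be efficiently computable. For large $b$, every polynomial-time test has advantage at most $b^{-\eta'}$ between $G(b,p)$ and $G(b,p,w)$.*

*Proof.* Suppose some test does better for infinitely many $b$. Put $T=\lceil b^{2\eta'}\ln b\rceil$ and $N=\lceil Tb\ln b\rceil$. Since $\eta'<\eta$, there is a constant $\zeta<1/2$ with $w\le w_0:=\lceil N^\zeta\rceil/N$ for large $b$.

Given a planted clique instance on $N$ vertices, keep $Tb$ random vertices. Sampling $Tb$ items from a two-colored urn of size $N$, with and without replacement, gives laws within total variation $4Tb/N=o(1)$ [17]. So we may treat the clique memberships as independent, each with probability $w_0$.

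Select each vertex with probability $1-w/w_0$, and resample all its edges with density $p$. Split the vertices into $T$ groups of size $b$. The groups are independent samples of $G(b,p,w)$ in the planted case, and of $G(b,p)$ in the null case.

Compare the test's acceptance frequency on these graphs with its frequency on $T$ fresh samples of $G(b,p)$. Answer "planted" if they differ by more than $b^{-\eta'}/2$. By Chebyshev's inequality the error is $o(1)$, contradicting the conjecture. ∎

A *block of size $b$ with $r$ cliques* is $G(b,p)$ with $r$ planted cliques, each containing each vertex independently with probability $w=\lambda/r$. To make a vertex *loose* is to leave it out of all the cliques, so that it has only its $G(b,p)$ edges. Equivalently, we resample its edges.

**Lemma 9.** *Fix $0<\eta'<\eta$, let $b\ge m$ and $r\ge b^{1/2+\eta}$, and mark a vertex $z$. For large $b$, a polynomial-time test that sees the graph and $z$ has advantage at most $b^{-\eta'}$ between the block and the block with $z$ loose.*

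*Proof.* Fix $\eta''\in(\eta',\eta)$, and first consider one clique. Let $Q_1$ and $Q_0$ be $G(b,p,w)$ conditioned on $z$ being inside and outside the clique. Applying Lemma 8 to the other $b-1$ vertices bounds the advantage between $Q_0$ and $G(b,p)$ by $O(b^{-\eta''})$.

For $Q_1$, put $p'=w+(1-w)p$. Take a graph on $b-1$ vertices, join $z$ to each vertex with probability $p'$, and resample all other edges at the non-neighbors of $z$. This maps $G(b-1,p,w/p')$ exactly to $Q_1$. It maps $G(b-1,p)$ to $G(b,p)$, except that the edges at $z$ have probability $p'$. By Pinsker's inequality, that difference is $O(w\sqrt b)\le b^{-\eta+o(1)}$ in total variation. So the advantage between $Q_1$ and $Q_0$ is $O(b^{-\eta''})$.

Now fix a test for blocks. Let $a_j$ be its acceptance probability when $z$ is excluded from cliques $1,\dots,j$. Let $a_j^+$ be the same, except that $z$ is forced into clique $j$. Then $a_{j-1}=wa_j^++(1-w)a_j$, and so
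$$a_0-a_r=\lambda\cdot\frac1r\sum_{j=1}^r(a_j^+-a_j).$$
Up to sign, the average is the advantage between $Q_1$ and $Q_0$ of one efficient test: pick $j$ at random, add the other $r-1$ cliques accordingly, and run the given test. Hence $|a_0-a_r|=O(\lambda b^{-\eta''})\le b^{-\eta'}$. ∎

### 4.2 The hard instance

We build the instance for Theorem 1(a). Fix a small constant $\eta>0$, and put
$$g=m^3,\quad h=m^{3/2},\quad r_A=m^{1/2+\eta},\quad r_B=m^{2+2\eta},\quad q=m^{4-2\eta},$$
$$k=3\lambda(gr_A+hr_B+1)+h+1=m^{7/2+2\eta+o(1)}.$$

**Points.** There are three layers.

- $A$ consists of $g$ blocks $A_1,\dots,A_g$, each of size $m$ with $r_A$ cliques.
- $B$ consists of $h$ blocks $B_1,\dots,B_h$, each of size $g$ with $r_B$ cliques. Write $z_{ij}$ for the $i$th point of $B_j$, and call $H_i=\{z_{i1},\dots,z_{ih}\}$ the *hosts* of $A_i$.
- $C$ is a *crowd* of $m^8$ points, which we count as one more clique.

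Every pair has a *nominal distance*, given by the following symmetric table.

| | $A$ | $B$ | $C$ |
|---|---|---|---|
| $A$ | $4$ within a block, $5$ otherwise | $3$ between $A_i$ and $H_i$, $4$ otherwise | $4$ |
| $B$ | | $4$ | $3$ |
| $C$ | | | $2$ |

**Special points.** The *trap* $x$ is a uniformly random point of $A$. Let $A_{i^*}$ be its block.

Each point of $H_i$ is independently a *leader* with probability $\pi_B=2\lambda r_A/h$. If so, it leads a uniformly random clique of $A_i$. Each point of $C$ is independently a leader with probability $\pi_C=2\lambda(hr_B+1)/|C|$. If so, it leads a uniformly random one of the $hr_B+1$ cliques of $B\cup C$.

The trap and the leaders are *special*, and those lying in blocks are made loose. All other points are *ordinary*.

**True distances.** Two ordinary points are at distance $2$ if they are adjacent in a block, and at their nominal distance otherwise. A pair containing a special point has its nominal distance, unless one of the next two steps changes it. Both steps use independent coins with heads probability $\theta$.

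1. *Attaching.* Each ordinary point outside $H_{i^*}$ goes through the leaders of the cliques containing it, tossing a coin for each. At the first heads it stops, and is put at distance $1$ from that leader.
2. *Lifting.* Write $f(y)=d(x,y)$, initially nominal. Visit the points $y\ne x$, taking all leaders and all of $H_{i^*}$ before the rest. Toss a coin for each, and on heads set
$$f(y)\leftarrow\min\Bigl\{6,\ \min_{y'\ne x,y}\bigl(f(y')+d(y,y')\bigr)\Bigr\}.$$

**Lemma 10.** *The function $d$ is a metric, and $\mathrm{OPT}=1$ with probability $1-o(1)$.*

*Proof.* First leave out $x$. All distances are then at most $5$, and $5$ occurs only between $y\in A_i$ and $y'\in A_{i'}$ with $i\ne i'$. Any point within $2$ of $y$ lies in $A_i\cup H_i$ and is at least $4$ from $y'$, and symmetrically. So these pairs have no shortcut.

It remains to check paths $y,z,y'$ with lengths $(1,1)$ or $(1,2)$. In the first case $z$ is a leader, because an ordinary point attaches at most once. Then $y$ and $y'$ share a clique, so $d(y,y')=2$. In the second case there are three possibilities:

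- $z\in A_i$, so that $y\in H_i$ and $y'\in A_i$;
- $z\in B$, so that $z$ is ordinary, $y\in C$ and $y'\in B$;
- $z\in C$, so that $y\in B\cup C$ and $y'\in C$.

Each gives $d(y,y')\le3$.

The initial values of $f$ lie in $\{3,4,5\}$, and differ by at most $1$ between a point and the leader it is attached to. So $f$ is $1$-Lipschitz. Lifting preserves this and never lowers $f$. Also $f(y)+f(y')\ge6\ge d(y,y')$. These facts give all triangle inequalities involving $x$.

Except with probability $\mathrm{poly}(m)e^{-\Omega(\lambda)}$, every ordinary point lies in a clique, every clique has between $\lambda$ and $3\lambda$ leaders, and every ordinary point outside $H_{i^*}$ is attached. The leaders, $H_{i^*}$ and $x$ are then at most $k$ centers of radius $1$. No distance is below $1$. ∎

**Lemma 11.** *Let $c\ne x$ be a point that is not a leader in $C\cup H_{i^*}$. There are at most three lifting coins, determined before lifting begins, such that $d(x,c)=6$ if all of them are heads.*

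*Proof.* We always have $f\ge3$, with equality possible only on $H_{i^*}$. So heads at $y$ gives $f(y)=6$ unless there is a point at distance $1$ with $f\le4$, or a point at distance $2$ with $f=3$.

If $c\in H_{i^*}$, then $c$ is ordinary and unattached, and its points at distance $2$ lie outside $H_{i^*}$. Its own coin suffices.

If $c$ is a leader in another $H_i$, it has no point at distance $2$. Its points at distance $1$ lie in $A_i$, where $f\ge5$. Again its own coin suffices.

Otherwise $c$ is ordinary and outside $H_{i^*}$. It has at most one point $o$ at distance $1$, which is a leader. It has at most one point $z\in H_{i^*}$ at distance $2$, which is ordinary. Both are visited before $c$. Heads at $z$ gives $f(z)=6$, by the first case. Heads at $o$ gives $f(o)\ge5$, because no point of $H_{i^*}$ is attached to $o$. Heads at $c$ then gives $f(c)=6$. ∎

### 4.3 The weak answers

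For a pair of ordinary points, the substitute is uniform on $\{1,\dots,6\}$. Call the other pairs *special*. For a special pair $e$ with nominal distance $a$, define a target law $\nu_e$. With probability $\delta$ it outputs a uniform value. Otherwise it outputs $a$, except that for a pair inside a block it outputs $2$ with probability $p$. This is what the weak oracle would report if the loose points had kept their $G(b,p)$ edges, and no attaching or lifting had occurred.

**Lemma 12.** *Condition on the special points, the cliques they lead, all cliques, and all edges and weak answers among ordinary points. The substitutes on special pairs can be sampled efficiently and obliviously so that:*

*(i) The weak answers on special pairs are independent, with laws $\nu_e$. This remains true for the other special pairs if we first run the attaching step for any set of points, and condition on its outcome and its weak answers.*

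*(ii) Given all weak answers and all distances not involving $x$, any three lifting coins are all heads with probability at least $\theta^6$.*

*Proof.* Treat the special pairs one at a time, in the order in which their distances are decided. Different points attach independently, so their order is immaterial.

Let $\tau$ be the law of the current pair's true distance given the past. It gives the nominal value probability at least $1-\theta$. Hence, for every $j\in\{1,\dots,6\}$,
$$\nu_e(j)-(1-\delta)\tau(j)\ge\delta/6-\delta/12=\theta.$$
Draw the substitute from the probability vector $(\nu_e-(1-\delta)\tau)/\delta$, independently of this pair's coin. This uses no information about corruptions. The weak answer now has law $\nu_e$ whatever the past, which proves (i).

For a lifting pair and any $j$, the probability of heads together with the answer $j$ is at least $\theta^2$, counting only outcomes in which the pair is corrupted. So heads has probability at least $\theta^2$ given the past and this answer. Later answers are independent of all of these, so conditioning on them changes nothing. The chain rule gives (ii). ∎

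### 4.4 The lower bound

Fix a polynomial-time algorithm with at most $q$ strong queries. We enforce its time and query bounds, so it can be run on any table of answers.

**Lemma 13.** *With probability $1-o(1)$, the algorithm queries neither the trap nor any leader in $C\cup H_{i^*}$.*

*Proof.* We remove the hidden structure in three steps.

*Step 1: leaders in the crowd.* Let $\mathsf P_1$ be the experiment with no leaders in $C$. By Lemma 12(i), it can be coupled with the real experiment so that two things hold. The runs agree until $x$ or a leader in $C$ is queried, and the set of these leaders is independent of $\mathsf P_1$. The probability that one of them is queried before $x$ is therefore at most $q\pi_C=m^{-1/2+o(1)}$. It remains to bound, in $\mathsf P_1$, the event $E$ that $x$ or a leader in $H_{i^*}$ is queried.

*Step 2: the trap.* Given the graph on $A_{i^*}$ and the vertex $x$, we can simulate $\mathsf P_1$ up to $E$ without knowing the cliques of this block. We generate all other blocks and attachments ourselves. We produce weak answers inside $A_{i^*}$ from its graph with uniform substitutes, and the remaining ones by Lemma 12(i). The attachments to leaders in $H_{i^*}$, and the true distances from $x$, are not revealed before $E$.

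By Lemma 9, $\Pr[E]$ changes by $o(1)$ if $x$ is not loose in the given graph. We are then simulating the experiment $\mathsf P_2$ that has no trap and no leaders in $C$. In $\mathsf P_2$, both $x$ and $i^*$ are independent of the run. So $x$ is queried with probability at most $q/(gm)=o(1)$.

*Step 3: leaders among the hosts.* Work in $\mathsf P_2$, and choose $i$ and $j$ uniformly. Let $F$ be the event that $z_{ij}$ is queried, and no other leader in $H_i$ is queried before it. Summing over the first leader to be queried,
$$\Pr[\text{a leader in }H_{i^*}\text{ is queried}]=h\pi_B\Pr[F\mid z_{ij}\text{ is a leader}].$$

Given a graph on $B_j$ with $z_{ij}$ marked, we can simulate the run until $F$ is decided. We choose all other leaders, resample the edges at those lying in $B_j$, and generate the other blocks. We produce weak answers inside $B_j$ from its graph, and the rest as before. The attachments of $A_i$ are not needed, by Lemma 12(i). If $z_{ij}$ is loose, this simulates $\mathsf P_2$ conditioned on $z_{ij}$ being a leader. Otherwise it simulates $\mathsf P_2$ conditioned on the opposite.

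Since $r_B=g^{1/2}m^{1/2+2\eta}$, Lemma 9 bounds the advantage by $m^{-1/2-3\eta/2}$. Also $\Pr[F\mid z_{ij}\text{ is not a leader}]\le q/(gh(1-\pi_B))\le2q/(gh)$. The displayed probability is thus at most
$$2\lambda r_A\Bigl(\frac{2q}{gh}+m^{-1/2-3\eta/2}\Bigr)=m^{-\eta/2+o(1)}.\qquad∎$$

*Proof of Theorem 1(a).* Take $\eta$ small in terms of $\varepsilon$. As $n=O(m^8)$, we have $k^{8/7-\varepsilon}n^{o(1)}+k\le q$. So we may assume that the algorithm outputs a sketch and makes at most $q$ queries.

Condition on its coins, on all weak answers, and on everything decided before lifting. This determines whether the event of Lemma 13 holds and, if it does, the representative $c=\sigma(x)$. As $c$ was queried, Lemma 11 applies to it. By Lemma 12(ii), $d(x,c)=6$ with conditional probability at least $\theta^6$. Meanwhile $\mathrm{OPT}=1$ with probability $1-o(1)$.

To amplify, take a constant number $R$ of independent copies at mutual distance $6$, with uniform substitutes between copies, and allow $Rk$ centers. Lemma 13 holds in each copy, since the others can be simulated. Under the same conditioning, the lifting coins of different copies are independent. A trap assigned outside its copy has error $6$ outright. So the success probability is at most $(1-\theta^6)^R+o(1)$, which is below any given positive constant for large $R$. ∎

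*Proof of Theorem 1(b).* Delete $A$, and let $B$ be a single block of size $m$ with $r_B=m^{1/2+\eta}$ cliques. Take $|C|=m^2$, $q=m^{1-\eta}$ and $k=3\lambda(r_B+1)+1$. Choose the trap uniformly in $B$. All leaders now lie in $C$, with $\pi_C=2\lambda(r_B+1)/|C|$, and every ordinary point tries to attach. Lifting visits the leaders first, and is capped at $5$ instead of $6$.

Lemmas 10 and 12 hold with the same proofs. Since $f\ge3$, heads at a leader raises its value to at least $4$. Hence, for any ordinary $c$, heads at $c$ and at its leader (if any) give $d(x,c)=5$.

Steps 1 and 2 of Lemma 13, with $B$ in place of $A_{i^*}$, show that the trap or a leader is queried with probability at most $q\pi_C+q/m+o(1)=o(1)$. We conclude as in part (a). Here $k=m^{1/2+\eta+o(1)}$, so $k^{2-\varepsilon}n^{o(1)}+k\le q$ for small $\eta$. ∎

**Remark 14.** Suppose $\mathrm{OPT}$ is instead measured with centers anywhere in an ambient space. Then the exponent is $2$ for every factor in $(4,6)$. Theorem 2 is unaffected, because it uses only that optimal clusters have diameter at most $2\,\mathrm{OPT}$.

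For the lower bound, take one block of size $m$ with $r=m^{1/2+\eta}$ cliques, nominal distance $4$, a trap and no leaders. A single heads lifts any point to $6$. With probability $1-o(1)$, the points are covered by $k=r+1$ sets of diameter at most $2$. After an isometric embedding in $\ell_\infty$, each such set lies in a ball of radius $1$. By Step 2, an efficient algorithm with $o(m)$ queries misses the trap with probability $1-o(1)$, and the proof ends as before.

## 5 The bound on running time is needed

*Proof of Theorem 3.* Put $\ell=\lceil2\gamma^{-1}\ln n\rceil+1$ and $L'=\lceil2\gamma^{-2}(\ell+6)\ln n\rceil$. Use the passes of Section 3.1, without cells or matrices, and with a budget of $k(L'+\ell)=O(k\log^2n)$ queries. A rejected point is queried, and queried points represent themselves.

To test $x$ at threshold $D$, enumerate every prefix $S_0$ of $S$ and every nonempty $Z\subseteq S$ with $|Z|\le\ell$. Form
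$$W(S_0,Z)=\{y\in S_0:\ d(y,z)\le D\text{ for all }z\in Z\}.$$
Accept if some such $W$ has at least $L'$ points and $\tilde d(x,y)\le D$ for at least half of them. In that case assign $x$ to any point of $Z$. There are at most $n^{\ell+2}$ sets, so the running time is $n^{O(\log n)}$.

Fix $W$ with $|W|\ge L'$. If none of its points is within $D$ of $x$, the expected fraction that look close is at most $1/2-\gamma$. If at least a $1-\gamma/2$ fraction are within $D$, it is at least $1/2+\gamma/2$. In either case the test on $W$ errs with probability at most $e^{-\gamma^2L'/2}\le n^{-\ell-6}$. By a union bound and the coupling of Lemma 6, w.h.p. no such error ever occurs. Every accepted point is then within $2D$ of its representative.

Consider an optimal cluster during the passes with large thresholds. Let $S_0$ be the queried list at the moment when it contains $L'$ points of this cluster, and let $z_0$ be one of them. Let $z_1,z_2,\dots$ be the points of the cluster that are rejected later.

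For $j\le\ell$, the test of $z_j$ includes $W_j=W(S_0,\{z_0,\dots,z_{j-1}\})$ at the current threshold. This set contains the first $L'$ points of the cluster. Since $z_j$ is rejected, fewer than a $1-\gamma/2$ fraction of $W_j$ lie within $D$ of it. Thresholds only decrease, so $|W_{j+1}|<(1-\gamma/2)|W_j|$.

If $z_\ell$ existed, fewer than $n(1-\gamma/2)^\ell<1$ points of $W_\ell$ would be within $D$ of it. But at least $L'$ are. So each cluster causes fewer than $L'+\ell$ rejections, and all passes with large thresholds are completed. The last completed pass has error at most $(4+\varepsilon)\mathrm{OPT}$. ∎

### Discussion

Two gaps remain. For factors in $[5,6)$ with centers in $X$, the polynomial-time exponent lies between $8/7$ and $2$. Our construction loses here because it must hide the centers as well as the trap, and an algorithm might be able to exploit this. Also, Theorem 3 uses $O(k\log^2n)$ representatives. We do not know whether, with unlimited time, $k\cdot\mathrm{polylog}\,n$ queries give a factor below $6$ with exactly $k$ centers.

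## References

1. M. Bateni, P. Dharangutte, R. Jayaram, C. Wang. Metric clustering and MST with strong and weak distance oracles. COLT 2024. arXiv:2310.15863.
2. P. Pradhan, A. Bhattacharya, R. Jaiswal. Improved algorithms for clustering with noisy distance oracles. AISTATS 2026. arXiv:2602.18389.
3. Z. Friggstad, M. Jamshidian, A. Vakilian. $k$-Center under weak and strong distance oracles with an application to minimum sum of radii clustering. arXiv:2611.00461.
4. Z. Friggstad, M. Jamshidian, A. Vakilian. Minimum sum-of-radii clustering with strong and weak oracles. arXiv:2611.20359.
5. Q. Berthet, P. Rigollet. Complexity theoretic lower bounds for sparse principal component detection. COLT 2013.
6. M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT 2018. arXiv:1806.07508.
7. S. Dughmi. On the hardness of signaling. FOCS 2014. arXiv:1402.4194.
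8. P. Kothari, S. Vempala, A. Wein, J. Xu. Is planted coloring easier than planted clique? COLT 2023. arXiv:2303.00252.
9. A. Göbel, J. Ruff, L. Schiller. Robust algorithms for finding cliques in random intersection graphs via sum-of-squares. arXiv:2511.20376.
10. S. Hirahara, N. Shimizu. Planted clique conjectures are equivalent. STOC 2024.
11. G. Bresler, T. Jiang. Detection-recovery and detection-refutation gaps via reductions from planted clique. COLT 2023. arXiv:2306.17719.
12. J. Batson, D. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. SIAM J. Comput., 2012.
13. M. Warmuth. Winnowing subspaces. ICML 2007.
14. D. Kleitman, K. Winston. On the number of graphs without 4-cycles. Discrete Math., 1982.
15. B. Hajek, Y. Wu, J. Xu. Computational lower bounds for community detection on random graphs. COLT 2015.
16. T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theoret. Comput. Sci., 1985.
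17. P. Diaconis, D. Freedman. Finite exchangeable sequences. Ann. Probab., 1980.
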